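# A curse of dimension for interior point path-following in parabolic optimal control with regularized state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Distributed control of the heat equation with Neumann boundary condition, final time observation and Lavrentiev regularized state constraints is considered in $N$ space dimensions. We estimate the worst-case asymptotic number of steps per digit for feasible logarithmic barrier methods that take straight steps in a fixed two-sided neighborhood of the central path. On boxes with $N\le3$, this number has the exact order $\varepsilon^{-1}$ in the regularization parameter $\varepsilon$, and the central path converges in the maximum norm uniformly in $\varepsilon$. For $N\ge9$, its order lies between $\varepsilon^{-1-(N-8)/28}$ and $\varepsilon^{-1-(N-2)/4}$. The examples depend on $\varepsilon$, but they are arbitrarily small smooth perturbations of one fixed problem.

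**Keywords** Parabolic optimal control, Lavrentiev regularization, interior point method, lower complexity bounds.

**AMS-Subjclass** 49M15, 90C51

## 1. Introduction

This paper investigates how the convergence of interior point methods for parabolic state-constrained problems depends on the regularization parameter and on the space dimension $N$.

The Lavrentiev regularization [8, 9] imposes the state bounds on $w=y+\varepsilon u$ instead of $y$. Building on [15] and on the elliptic theory in [12], Prüfert and Tröltzsch [11] gave two convergence results for the regularized parabolic problem. The central path satisfies
$$\|w_\mu-\bar w\|_{L^\infty}\le c_{path}\sqrt\mu ,$$
and a short step method converges linearly if the barrier parameter $\mu$ is reduced by a fixed factor $\sigma$ close to one. They stress that the regularization removes the usual restriction on $N$. The order of $c_{path}$ and $1-\sigma$ as $\varepsilon\downarrow0$ is not determined there.

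For unregularized state constraints, Schiela [13, 14] proved convergence of the barrier path and of a path-following method. Kruse and Ulbrich [2] developed an approach based on self-concordance. Mesh dependence of active set methods is studied in [10]. In linear programming, lower bounds for polygons near the central path are known from Allamigeon et al. [1]. We are not aware of published lower bounds in terms of $\varepsilon$ for the methods of [11, 12].

We show that the dimension returns through the constants. For the heat equation with Neumann condition, the worst-case orders are as follows. The last column refers to the methods of Definition 2.1, with a fixed neighborhood.

| Domain | $c_{path}$ | Asymptotic steps per digit |
|---|---|---|
| box, $N\le3$ | exactly $1$ | exactly $\varepsilon^{-1}$ |
| box or $C^{1,1}$, $N\ge9$ | between $\varepsilon^{-(N-8)/28}$ and $\varepsilon^{-(N-2)/4}$ | between $\varepsilon^{-1-(N-8)/28}$ and $\varepsilon^{-1-(N-2)/4}$ |

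The upper bounds hold for the algorithm of [11], started on the central path, and for all data. The lower bounds allow arbitrary directions, step lengths and updates of $\mu$. Within this class, that algorithm therefore has optimal order on boxes with $N\le3$, and no method avoids an exponent that grows linearly in $N$. In the remaining cases our bounds leave a gap, see Remark 5.6.

The reason is that the reduced Hessian approximates the operator $-\partial_t^2+\Delta^2$, which has no maximum principle. A strongly active spherical shell acts like a hinge. For $N\ge5$, it turns a stationary displacement $1$ far away into the displacement $1-N/4$ at its center. For $N>8$, nested shells amplify the displacement caused by the barrier.

The stationary form of this mechanism appears in Li [5, Lemma 4.3], where a capacitary potential $U$ with $|1-U(0)|>1$ yields an unbounded solution of a polyharmonic Dirichlet problem. For $N\le3$, we adapt Maz'ya's method of testing with a fundamental solution as weight [7] to the regularized parabolic optimality system. Here we use a computation of Mayboroda and Maz'ya [6].

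Section 2 defines the problem and the class of methods. Section 3 provides a weighted estimate for the Hessian, which gives the upper bounds in Section 4. The examples and the lower bounds follow in Section 5.

## 2. Problem setting

We study the problem
$$\text{(P)}\qquad \min\ \frac1{2\kappa}\|y(T)-y_d\|_{L^2(\Omega)}^2+\frac12\|u\|_{L^2(Q)}^2$$
subject to
$$y_t-\Delta y=u\ \text{ in }Q,\qquad \partial_ny=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=0,$$
$$y_a\le y+\varepsilon u\le y_b\quad\text{a.e. in }Q .$$
Here $Q=\Omega\times(0,T)$, and $\Omega\subset\mathbb R^N$ is a bounded $C^{1,1}$-domain or a box, that is, a product of bounded intervals. The data are $y_d\in L^\infty(\Omega)$ and $y_a,y_b\in C(\bar Q)$ with $y_a<y_b$. We assume $0<\varepsilon\le\min\{\kappa,T,1/3\}$. The objective of [11] has been divided by $\kappa$, which only rescales $\mu$.

**Notations:** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(Q)$, and $\|\cdot\|_r$ for $L^r$-norms. Positive constants $c,C$ may depend on $\Omega,T,\kappa$, hence on $N$. They do not depend on $\varepsilon$, $\mu$, the data, or the parameter $\Theta$ below. We set $L=\partial_t-\Delta$ and $L^*=-\partial_t-\Delta$.

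Let $G:u\mapsto y$, $S:u\mapsto y(T)$ and $D=(G+\varepsilon I)^{-1}$. In the variable $w=y+\varepsilon u$, problem (P) reads
$$\min_{y_a\le w\le y_b}F(w)=\frac1{2\kappa}\|SDw-y_d\|^2_{L^2(\Omega)}+\frac12\|Dw\|^2 .$$
Its solution $\bar w$ is characterized by $F'(\bar w)=\bar\eta_a-\bar\eta_b$ with nonnegative complementary multipliers.

We write $s_a=w-y_a$ and $s_b=y_b-w$ for the slacks. The central path consists of the minimizers $w_\mu$ of
$$F_\mu(w)=F(w)-\mu\iint_Q(\ln s_a+\ln s_b)\,dx\,dt .$$
They exist, their slacks are bounded away from zero, and $F'(w_\mu)=\mu/s_a-\mu/s_b$; see [11, Section 5.1]. That proof needs only the $L^\infty$-continuity of $D$, $S$ and their adjoints, so it covers boxes as well.

**Definition 2.1.** *For $\Theta\ge1$, let $\mathcal N_\Theta(\mu)$ be the set of all $X=(w,\eta_a,\eta_b)\in L^\infty(Q)^3$ such that, a.e. in $Q$,*
$$F'(w)=\eta_a-\eta_b,\qquad s_i>0,\qquad \mu/\Theta\le s_i\eta_i\le\Theta\mu\quad(i=a,b).$$
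*A sequence $X^k\in\mathcal N_\Theta(\mu_k)$ with $\mu_k\to0$ is called $\Theta$-path-following if each midpoint $X^{k+1/2}=\frac12(X^k+X^{k+1})$ belongs to $\mathcal N_\Theta(\mu_{k+1/2})$ for some $\mu_{k+1/2}>0$.*

The results are expressed by
$$\gamma_N=\frac{\max\{N-8,0\}}{28},\qquad 
\Lambda=\begin{cases}1&\text{for boxes with }N\le3,\\ |\ln\varepsilon|^{1/2}&\text{for other domains with }N=2,\\ \varepsilon^{-(N-2)/4}&\text{in all other cases.}\end{cases}$$

## 3. Some facts about the reduced Hessian

### 3.1. Representation by PDEs

We use the following standard facts, cf. [3]. The Neumann semigroup $e^{t\Delta}$ is contractive in every $L^r(\Omega)$. For $t\le T$, its norms from $L^1$ to $L^2$ and from $L^2$ to $L^\infty$ are at most $Ct^{-N/4}$. By Hölder regularity, $G$, $G^*$ and $S^*S$ are compact from $L^\infty(Q)$ to $C(\bar Q)$.

The Hessian of $F$ is $A=D^*(I+\kappa^{-1}S^*S)D$.

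**Lemma 3.1.** *$A$ is an isomorphism of $L^\infty(Q)$. The symmetric operator $K=A^{-1}-\varepsilon^2I$ is compact from $L^\infty(Q)$ to $C(\bar Q)$.*

*Proof.* By the Fredholm alternative, $P=(I+\kappa^{-1}S^*S)^{-1}$ is bounded in $L^\infty(Q)$. Moreover, $P-I=-\kappa^{-1}S^*SP$ is compact into $C(\bar Q)$. Now expand $A^{-1}=(G+\varepsilon I)P(G^*+\varepsilon I)$. □

With any $v\in L^\infty(Q)$ we associate
$$\xi=Av,\quad u=Dv,\quad y=Gu,\quad p=G^*\xi-\kappa^{-1}S^*y(T),\quad f=K\xi .$$
Then, with Neumann conditions for $y$ and $p$,
$$Ly=u=p+\varepsilon\xi,\quad y(0)=0,\qquad L^*p=\xi,\quad \kappa p(T)=-y(T), \tag{1}$$
$$v=f+\varepsilon^2\xi,\qquad f=y+\varepsilon p,\qquad (v,\xi)\ge\|u\|^2\ge c\|v\|^2. \tag{2}$$
Put $b=\|(v\xi)_+\|_\infty$ and $m=\|y\|_\infty+\varepsilon\|p\|_\infty$, so that $\|f\|_\infty\le m$. Almost everywhere,
$$\max\{|v|,\varepsilon^2|\xi|\}\le|f|+\varepsilon\sqrt b,\qquad -4\varepsilon^2v\xi\le f^2. \tag{3}$$
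Indeed, if $v\xi\le0$, both $|v|$ and $\varepsilon^2|\xi|$ are at most $|f|$. Otherwise they differ by $|f|$, and the smaller one is at most $\varepsilon\sqrt b$. The second inequality says $(v+\varepsilon^2\xi)^2\ge0$. Consequently,
$$\varepsilon^2\|\xi\|_\infty\le m+\varepsilon\sqrt b,\qquad \varepsilon\|u\|_\infty\le2m+\varepsilon\sqrt b. \tag{4}$$

**Lemma 3.2.** *It holds that $m\le C\big(\int_{\varepsilon/12}^Ts^{-N/2}ds\big)^{1/2}\|u\|+\frac12\varepsilon\sqrt b$.*

*Proof.* Splitting Duhamel's integral at $\tau=\varepsilon/12$ gives
$$\|y\|_\infty\le R:=\tau\|u\|_\infty+C\Big(\int_\tau^Ts^{-N/2}ds\Big)^{1/2}\|u\| .$$
The same splitting for $\varepsilon L^*p+p=u$ gives $\varepsilon\|p\|_\infty\le(\varepsilon/\kappa)\|y\|_\infty+R\le2R$. Thus $m\le3R$. By (4), $3\tau\|u\|_\infty\le m/2+\varepsilon\sqrt b/4$, and the claim follows. □

### 3.2. Boxes of dimension at most three

Let $\Omega$ be such a box. By even reflection and by adding dummy variables, we regard (1) as a system on a three-dimensional flat torus $\mathbb T$. Define $q=Gp$ and $z=G\xi$. Then
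$$y=q+\varepsilon z,\qquad z=-p-2\Delta q+e^{t\Delta}p(0). \tag{5}$$
The second identity follows by applying $L$ in each Fourier mode and comparing initial values.

**Lemma 3.3.** *It holds that $m\le C\|q\|_\infty+\frac12\varepsilon\sqrt b$.*

*Proof.* Let $\tau=\varepsilon/30$, $t\le T-\tau$ and $s\in[\tau/2,\tau]$. The function $p(t)$ differs by at most $\tau\|\xi\|_\infty$ from
$$e^{s\Delta}p(t+s)=\frac d{ds}\big(e^{s\Delta}q(t+s)\big)-2\Delta e^{s\Delta}q(t+s).$$
We average over $s$ and use $\|\Delta e^{s\Delta}\|_{L^\infty\to L^\infty}\le C/s$ to find
$$\varepsilon\|p(t)\|_\infty\le C\|q\|_\infty+\varepsilon\tau\|\xi\|_\infty\qquad(t\le T-\tau).$$
Next, $y(t)$ differs by at most $\tau\|u\|_\infty$ from $e^{\tau\Delta}y(t-\tau)$, or from zero if $t<\tau$. Inserting (5) and the last estimate, we get
$$\|y\|_\infty\le C\|q\|_\infty+2\varepsilon\tau\|\xi\|_\infty+\tau\|u\|_\infty .$$
For $t>T-\tau$, (1) gives $\varepsilon\|p(t)\|_\infty\le\|y\|_\infty+\varepsilon\tau\|\xi\|_\infty$. Altogether, by (4),
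$$m\le C\|q\|_\infty+5\varepsilon\tau\|\xi\|_\infty+2\tau\|u\|_\infty\le C\|q\|_\infty+\tfrac9{30}m+\tfrac7{30}\varepsilon\sqrt b .\qquad\square$$

Let $g\ge0$ solve $-\Delta g=\delta_0-c_0$ on $\mathbb T$, where $c_0=|\mathbb T|^{-1}$. We consider the form
$$B(W,q)=\int_{\mathbb T}W(\Delta q)^2+2\Delta q\,\nabla W\cdot\nabla q-\Delta W\,|\nabla q|^2\,dx .$$
For smooth $q$, it is defined for every distribution $W$. The computation in the next proof goes back to [6].

**Lemma 3.4.** *For all $q\in C^\infty(\mathbb T)$, it holds that $B(g,q)\ge-C\|q\|^2_{H^2(\mathbb T)}$.*

*Proof.* Let $r=|x|$. The function $g$ is smooth off the origin, and $g-1/(4\pi r)$ is smooth near it. We replace $g$ by $1/(4\pi r)$ and multiply $q$ by a cutoff function equal to one near the origin. This changes $B$ by at most $C\|q\|_{H^2}^2$. It therefore suffices to show, for $q\in C_c^\infty(\mathbb R^3)$,
$$\int_{\mathbb R^3}\frac{(\Delta q)^2}r-\frac{2\,\partial_rq\,\Delta q}{r^2}\,dx\ge0 .$$
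Expand $(q-q(0))/r$ in orthonormal spherical harmonics. A coefficient $\phi(s)$, $s=\ln r$, with eigenvalue $\nu=l(l+1)$ contributes
$$\int_{\mathbb R}\big(\phi''+3\phi'+(2-\nu)\phi\big)\big(\phi''+\phi'-\nu\phi\big)\,ds$$
$$=\int_{\mathbb R}(\phi'')^2+(2\nu+1)(\phi')^2+\nu(\nu-2)\phi^2\,ds+(2\nu-1)\phi(-\infty)^2 .$$
This is nonnegative, because $\nu\in\{0,2,6,\dots\}$ and $\phi(-\infty)=0$ unless $\nu=2$. □

For $x_0\in\mathbb T$, $t_0\in(0,T)$ and $\tau>0$, define
$$W(t)=e^{(|t-t_0|+\tau)\Delta}g(\cdot-x_0),\qquad H(t)=e^{(|t-t_0|+\tau)\Delta}\delta_{x_0}.$$

**Lemma 3.5.** *With $C$ independent of $x_0,t_0,\tau$,*
$$\int_0^T\!\!\int_{\mathbb T}(W+C)\,v\xi\,dx\,dt\ \ge\ \int_{\mathbb T}H(t_0)\,q(t_0)^2\,dx .$$

*Proof.* The weight $W\ge0$ is smooth in $x$ and Lipschitz in $t$. It satisfies
$$LW=2(H-c_0)\mathbf 1_{t<t_0},\qquad L^*W=2(H-c_0)\mathbf 1_{t>t_0}.$$
We have $q\in L^2(0,T;H^2)\cap H^1(0,T;L^2)$, and $p,z$ are weak solutions of finite energy. This justifies the integrations by parts below. By (2) and (5),
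$$v\xi\ge q\xi+\varepsilon z\xi+\varepsilon p\xi .$$

For the first term, $\xi=L^*p$ and $p=Lq$ give
$$\iint Wq\xi=\iint\big(Wp^2-2p\nabla W\cdot\nabla q+pq\,LW\big)-\int_{t=T}Wqp .$$
Since $2pq=L(q^2)+2|\nabla q|^2$ and $L^*H=0$ for $t<t_0$,
$$\iint pq\,LW=\int_{t=t_0}(H-c_0)q^2+\iint|\nabla q|^2LW .$$
In the other two terms we insert $p=q_t-\Delta q$ and use
$$-2\iint q_t\,\nabla\cdot(W\nabla q)=\int_{t=T}W|\nabla q|^2-\iint W_t|\nabla q|^2 .$$
The result is
$$\iint Wq\xi=\int_{t=t_0}(H-c_0)q^2+\iint Wq_t^2+\int_0^TB(W,q)\,dt+\int_{t=T}W(|\nabla q|^2-qp).$$
Each $W(t)$ is an average of translates of $g$. Lemma 3.4 and density therefore give $B(W,q)\ge-C\|q(t)\|_{H^2}^2$.

For the remaining terms, $\xi=Lz=L^*p$ and $LW,L^*W\ge-2c_0$ yield
$$\iint Wz\xi\ge\frac12\int_{t=T}Wz^2-C\|z\|^2,\qquad \iint Wp\xi\ge-\frac12\int_{t=T}Wp^2-C\|p\|^2 .$$
At $t=T$ we have $q=-\kappa p-\varepsilon z$, so that
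$$-qp+\tfrac\varepsilon2(z^2-p^2)=(\kappa-\varepsilon)p^2+\tfrac\varepsilon2(z+p)^2\ge0 .$$
By maximal $L^2$-regularity for $q=Gp$ and by (5), the negative terms that are left total at most $C(\|p\|^2+\varepsilon\|p(0)\|_2^2)$. Testing $\varepsilon L^*p+p=u$ with $p$ shows
$$\|p\|^2+\varepsilon\|p(0)\|_2^2\le\|u\|^2+\varepsilon\|p(T)\|_2^2\le C\|u\|^2\le C(v,\xi).\qquad\square$$

### 3.3. The weighted estimate

We return to general $\Omega$ and $N$ and state the main result of this section.

**Theorem 3.6.** *There is a family $\mathcal R$ of nonnegative functions $\rho\in L^\infty(Q)$ with $\|\rho\|_1\le C\Lambda^2$ such that, for all $v\in L^\infty(Q)$,*
$$(\rho,v\xi)\ge0\quad\text{for all }\rho\in\mathcal R,\qquad m^2\le\sup_{\rho\in\mathcal R}\,(\rho,v\xi)+\varepsilon^2b .$$

*Proof.* For boxes with $N\le3$, take a fixed large multiple of the weights $W+C$, summed over the reflections and integrated over the dummy variables. Their $L^1$-norms are uniformly bounded. The supremum of the right-hand side in Lemma 3.5 is $\|q\|_\infty^2$, so Lemma 3.3 applies. In all other cases, Lemma 3.2 and (2) show that the single constant weight $C\Lambda^2$ suffices. □

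## 4. Upper bounds

### 4.1. Convergence of the central path

**Theorem 4.1.** *Every $X\in\mathcal N_\Theta(\mu)$ satisfies $\|w-\bar w\|_\infty\le C\Lambda\sqrt{\Theta\mu}$. The difference of the associated states obeys the same bound. In particular, $c_{path}\le C\Lambda$.*

*Proof.* Let $v=w-\bar w$. Complementarity gives $v(\bar\eta_a-\bar\eta_b)\ge0$. Since $-s_b\le v\le s_a$, we obtain
$$v\,Av\le v(\eta_a-\eta_b)\le\Theta\mu\quad\text{a.e. in }Q. \tag{6}$$
Now apply Theorem 3.6 and (3). □

### 4.2. The short step method

The method of [11] is the following.

**Algorithm 1.** For $k=0,1,\dots$, set
$$\mu_{k+1}=\sigma\mu_k,\qquad w^{k+1}=w^k-F_{\mu_{k+1}}''(w^k)^{-1}F'_{\mu_{k+1}}(w^k).$$

The analysis in [11, Lemma 6.3] involves an operator norm from $L^2(Q)$ to $L^\infty(Q)$. Since $G$ is unbounded between these spaces for $N\ge2$, we give an independent proof. It uses the sum of a maximum norm and a weighted $L^2$-norm, a device known in linear programming from [4].

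**Theorem 4.2.** *There is $c>0$ with the following property. If $0<1-\sigma\le c\,\varepsilon/\Lambda$ and $w^0=w_{\mu_0}$, then Algorithm 1 is well defined. With suitable multipliers, its iterates form a $2$-path-following sequence, and*
$$\|w^k-\bar w\|_\infty\le C\Lambda\sqrt{\mu_0}\,\sigma^{k/2}.$$

*Proof.* For $h\in L^\infty(Q;\mathbb R^2)$, put
$$[h]=\sup_{\rho\in\mathcal R}(\rho,|h|^2)^{1/2},\qquad \|h\|_*=\|h\|_\infty+\varepsilon^{-1}[h].$$
The function $\mathbf e=(1,1)$ satisfies $1\le\|\mathbf e\|_*\le C\Lambda/\varepsilon$. We choose $c$ such that $(1-\sigma)\|\mathbf e\|_*\le1/16$.

We show by induction that the slacks are bounded away from zero and that
$$F'(w)=\eta_a-\eta_b,\qquad s_i\eta_i=\mu(1-r_i),\qquad\|r\|_*\le1/8 .$$
Initially, $r=0$. Let $v$ be the Newton step for $\mu'=\sigma\mu$, and set
$$d=(v/s_a,\,-v/s_b),\qquad h=\sigma^{-1}\big(r-(1-\sigma)\mathbf e\big).$$
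Then $\|h\|_*\le1/5$. The Newton equation reads
$$\xi=\mu'\Big(\frac{h_a-d_a}{s_a}-\frac{h_b-d_b}{s_b}\Big),\qquad\text{hence}\qquad v\xi=\mu'\,d\cdot(h-d)\le\frac{\mu'}4|h|^2 .$$
The first assertion of Theorem 3.6 and the Cauchy–Schwarz inequality give $[d]\le[h]$. The second gives $\|f\|_\infty^2\le\mu'\varepsilon^2\|h\|_*^2/4$. By (3),
$$|d|^2-d\cdot h\le\|h\|_*^2/16,\qquad\text{so that}\qquad|d|\le|h|+\|h\|_*/4 .$$
Thus $\|d\|_*\le\frac54\|h\|_*\le\frac14$.

At the new point we have $F'(w+v)=\eta_a'-\eta_b'$, where
$$s_i'=s_i(1+d_i),\qquad\eta_i'=\mu'(1-d_i)/s_i. \tag{7}$$
Hence $r_i'=d_i^2$ and $\|r'\|_*\le\|d\|_\infty\|d\|_*\le1/16$. This completes the induction.

Along the step, the slacks lie in $[\frac34,\frac54]\,s_i$ and the multipliers in $[\frac{45}{64},\frac54]\,\mu/s_i$. The whole segment therefore belongs to $\mathcal N_2(\mu)$. Theorem 4.1 gives the error bound. □

**Remark 4.3.** Consider any run of Algorithm 1 with variable factors $\sigma_k\in[\frac12,1]$ and $\mu_k\to0$ in which $|d_a|,|d_b|\le\frac12$. By (7), it is $3$-path-following from $k=1$ on. This bound on $d$ holds whenever the iterates stay in the balls used in [11, Lemma 6.8].

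## 5. Examples and lower bounds

We fix a nonnegative function $\psi\in C(\bar Q)$ that vanishes on a nonempty open set $Q_0\subset Q$. All examples are perturbations of the data
$$y_a=-\psi,\qquad y_b=1,\qquad y_d=0. \tag{8}$$
Constants may now depend on $Q_0$.

### 5.1. Nested shells

Fix a cylinder $Q_1=\{|x-x_0|\le R,\ |t-t_0|\le R\}\subset Q_0$. From now on, $H(x,t)$ denotes the heat kernel of $\mathbb R^N$. For $N\ge5$, define by convolution in $\mathbb R^{N+1}$
$$V\xi=\Gamma*\xi+\varepsilon H(\cdot,|\cdot|)*\xi+\varepsilon^2\xi,\qquad\Gamma(x,t)=\frac12\int_{|t|}^\infty H(x,s)\,ds .$$

**Lemma 5.1.** *If $N\ge5$ and $\xi\in L^\infty(Q)$ is supported in $Q_1$, then $|A^{-1}\xi-V\xi|\le C\|\xi\|_1$ on $Q_1$.*

*Proof.* Let $p_\infty$ be the backward heat potential of $\xi$ in $\mathbb R^{N+1}$, and let $y_\infty$ be the forward heat potential of $p_\infty+\varepsilon\xi$. The semigroup property gives $V\xi=y_\infty+\varepsilon p_\infty+\varepsilon^2\xi$.

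In (1), we have
$$(I+\kappa^{-1}SS^*)\,y(T)=S(G^*+\varepsilon I)\xi .$$
The function $(G^*+\varepsilon I)\xi$ vanishes for $t>t_0+R$, and $t_0+R<T$. Hence $\|y(T)\|_2\le C\|\xi\|_1$. It follows that $p$ and $y$ are bounded in $L^1(Q)$ by $C\|\xi\|_1$. So are $p_\infty$ and $y_\infty$, since the kernels are locally integrable. Finally,
$$L^*(p-p_\infty)=0,\qquad L(y-y_\infty)=p-p_\infty\quad\text{in }Q .$$
Interior estimates for these two equations prove the claim. □

The next lemma produces a small source $\xi_0$ whose effect on a fixed ball is of order one. All other forces oppose the displacement.

**Lemma 5.2.** *There is a closed ball $E\subset Q_0$ with the following property. For all sufficiently small $\varepsilon$, there are bounded functions $\xi_0,\xi_1$ with disjoint compact supports in $Q_0\setminus E$ such that $v^*=A^{-1}(\xi_0+\xi_1)$ satisfies*
$$v^*\ge c\ \text{ on }E,\qquad v^*\xi_1\le0\ \text{ in }Q,\qquad\|\xi_0\|_1\le C\varepsilon^{\gamma_N}.$$

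*Proof.* For $N\le8$, take $\xi_1=0$. For fixed bounded $\xi$, the function $A^{-1}\xi$ tends uniformly to $M\xi:=GPG^*\xi$ as $\varepsilon\downarrow0$. Let $\xi$ be the indicator of a ball in $Q_1$. Since $G^*$ is injective, $(M\xi,\xi)>0$, so $M\xi$ is positive at an interior point of the ball. Removing a small ball about this point changes $M\xi$ little in $L^2(Q)$, and by compactness also in $C(\bar Q)$. We take the resulting indicator as $\xi_0$ and a smaller concentric ball as $E$.

Now let $N\ge9$.

*(i) An alternating sum.* Put
$$\lambda=1-\frac8N,\quad\beta=1-\frac4N,\quad\alpha=1+\frac{19}{10}\lambda,\quad\omega=\alpha\lambda^{N-4},\quad e_i=1-\beta\lambda^{2i}.$$
Then $\lambda\ge1/9$, and $\ln(1/\lambda)\ge8/(N-4)$ implies $\omega<10^{-3}$. We compute
$$\sum_{i\ge0}(-\alpha)^{-i}e_i=\frac\alpha{\alpha+1}-\frac{\alpha\beta}{\alpha+\lambda^2}=-\frac4N\,\frac{\alpha(1+2\lambda-\alpha)}{(\alpha+1)(\alpha+\lambda^2)}\le-\frac4N\cdot\frac1{720}.$$
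Since $0<e_i\le\frac4N(1+4i)$, the sum of $\omega^ie_i$ over even $i\ge2$ is below $\frac4N10^{-5}$. Hence there is $n_0\ge1$ with
$$\sum_{i=0}^l(-\alpha)^{-i}e_i+\sum_{i=2,4,\dots}\omega^ie_i\le-\frac1{250N}\qquad\text{for all }l\ge n_0. \tag{9}$$

*(ii) The shells.* We shall fix first $\theta>0$ and then $r_0>0$, both small and independent of $\varepsilon$. Put $r_j=r_0\lambda^j$ and
$$Y_j=\{r_j\le|x-x_0|\le(1+\theta)r_j\},\qquad I_j=\{|t-t_0|\le R-r_j^2/\theta\},\qquad\chi_j=\frac{\mathbf 1_{Y_j\times I_j}}{|Y_j|}.$$
For small $\theta$ and $r_0$, the sets $Y_j\times I_j$ are disjoint subsets of $Q_1$ with nonempty interior. Let $n$ be the largest index with $r_n^2\ge\varepsilon/\theta$. For small $\varepsilon$, we have $n>n_0$.

Let $0\le j,k\le n$ and $r=\max\{r_j,r_k\}$. We claim that, on $Y_j\times I_j$,
$$0\le V\chi_k\le c_Nr^{4-N}(e_{|j-k|}+C\theta), \tag{10}$$
$$V\chi_k\ge c_Nr^{4-N}(e_{k-j}-C\theta)\qquad\text{if }k>j. \tag{11}$$
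Here $C$ depends only on $N$, and $c_N>0$ is defined by $\int_{\mathbb R}\Gamma(x,t)\,dt=c_N|x|^{4-N}$.

For (10), we enlarge $I_k$ to $\mathbb R$. The mean of $|x-x'|^{4-N}$ over two concentric spheres with radii $a'\le a$ is
$$a^{4-N}\big(1-\beta(a'/a)^2\big).$$
Indeed, inside the larger sphere the potential is a regular radial biharmonic function, so it is determined by its value and its Laplacian at the center. The term $\Gamma*\chi_k$ thus becomes $c_Nr^{4-N}(e_{|j-k|}+O(\theta))$.

The second term of $V\chi_k$ becomes a Newton potential and is at most $C\varepsilon r^{2-N}$. The third occurs only for $j=k$ and is at most $C\varepsilon^2\theta^{-1}r^{-N}$. Both are bounded by $C\theta r^{4-N}$, since $\varepsilon\le\theta r^2$.

For (11), note that all times added to $I_k$ have distance at least $(1-\lambda^2)r_j^2/\theta$ from $I_j$. Since $\Gamma\le C|t|^{1-N/2}$, they contribute at most $C\theta^{(N-4)/2}r_j^{4-N}$ to the first term.

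*(iii) The signs.* Define
$$\xi^*=-\sum_{k=1}^n(-\alpha)^{-k}\chi_k .$$
Let $0\le j\le n-n_0$. On $Y_j\times I_j$, we estimate
$$-(-\alpha)^j\,\frac{r_j^{N-4}}{c_N}\,V\xi^*=\sum_{k=1}^n(-\alpha)^{j-k}\,\frac{r_j^{N-4}}{c_N}\,V\chi_k$$
from above. We drop the terms with $k<j$ and $j-k$ odd, which are nonpositive, and apply (10) and (11) to the others. This gives the left-hand side of (9) with $l=n-j$, plus $C\theta$. For $j=0$ the positive term $e_0$ is absent, which only helps. For small $\theta$, we conclude
$$(-1)^jV\xi^*\ge c\,\alpha^{-j}r_j^{4-N}=c\,\omega^{-j}r_0^{4-N}\ge c\,r_0^{4-N}\quad\text{on }Y_j\times I_j ,$$
with $c$ depending only on $N$.

On the other hand, $\|\xi^*\|_1\le2R/(\alpha-1)$. By Lemma 5.1, we can fix $r_0$ so small that $(-1)^jA^{-1}\xi^*\ge1$ on all these sets.

Let $E$ be a ball in $Y_0\times I_0$. Let $\xi_1$ consist of the terms of $\xi^*$ with $k\le n-n_0$, and put $\xi_0=\xi^*-\xi_1$. The first two assertions follow.

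*(iv) The exponent.* By the choice of $n$, we have $\lambda^{2n}\le C\varepsilon$. Hence $\|\xi_0\|_1\le C\alpha^{-n}\le C\varepsilon^\gamma$, where
$$\gamma=\frac{\ln\alpha}{2\ln(1/\lambda)}\ge\frac{N-8}{16}\cdot\frac{38\sqrt\lambda}{20+19\lambda}\ge\frac{N-8}{16}\cdot\frac{114}{199}\ge\gamma_N .$$
Here we used $\ln(1+s)\ge2s/(2+s)$, $\ln(1/\lambda)\le(1-\lambda)/\sqrt\lambda$ and $\lambda\ge1/9$. □

### 5.2. Construction of the bounds

We now design an active set that exerts the forces $\xi_1$. Fix a small $\varepsilon$ and put $\Theta_*=\varepsilon^{-(1+\gamma_N)/2}$. By Theorem 3.6 and (3), the set of all pairs $(v,\xi)$ with $v\in L^\infty(Q)$, $\xi=Av$ and $v\xi\le\Theta_*$ is bounded in $L^\infty(Q)^2$. By Lemma 3.1, the associated functions $f=K\xi$ form a relatively compact set $\mathcal F\subset C(\bar Q)$. This set does not depend on the data.

Let $f^*=K(\xi_0+\xi_1)$. From $v^*\xi_1\le0$ we get $f^*\xi_1\le-\varepsilon^2\xi_1^2$. Therefore
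$$\varepsilon^2\xi_1=-\vartheta f^* \tag{12}$$
with a measurable function $0\le\vartheta\le1$ that vanishes where $\xi_1=0$.

Take a fine cubic grid in $\mathbb R^{N+1}$. Its closed cubes that meet $\operatorname{supp}\xi_0\cup\operatorname{supp}\xi_1$ are called cells. They lie in $Q_0\setminus E$. In each cell we place a concentric open cube. Its volume fraction is chosen in $(0,1)$ and within one mesh size of the mean of $\vartheta$ over the cell. Let $Z$ be the union of these open cubes.

As the mesh size tends to zero, $\mathbf 1_Z$ tends weakly to $\vartheta$ in $L^2(Q)$. Given $\iota>0$, compactness of $\mathcal F$ lets us fix the grid such that, for all $f\in\mathcal F$,
$$\varepsilon^{-2}\big|(\vartheta-\mathbf 1_Z,ff^*)\big|\le\iota,\qquad\operatorname{osc}f\le\iota\ \text{ on each cell}. \tag{13}$$

Choose a nonnegative $\eta_1\in C_c^\infty(Q)$ that is positive exactly on $Z$. The function $w_1=A^{-1}\eta_1$ is continuous on $\bar Q$, and it is smooth in $Q$ by (1). Choose $\zeta\in C_c^\infty(Q)$ equal to one near $E\cup\bar Z$, and a nonnegative $\chi\in C^\infty(\mathbb R^{N+1})$ with zero set $E\cup\bar Z$. After multiplying $\chi$ by a large constant,
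$$s_1=\chi+(1-\zeta)w_1$$
is positive on $\bar Q\setminus(E\cup\bar Z)$. Put
$$\varphi=w_1-s_1=\zeta w_1-\chi\in C^\infty(\bar Q).$$
Scaling $\eta_1$ and $\chi$ by a common factor, we arrange $\|w_1\|_\infty\le1/2$.

For $0<\delta\le1$, our example has the data
$$y_a=-\psi+\delta\varphi,\qquad y_b=1,\qquad y_d=0. \tag{14}$$
The optimality conditions hold with
$$\bar w=\delta w_1,\qquad\bar\eta_a=\delta\eta_1,\qquad\bar\eta_b=0,\qquad\bar s_a=\psi+\delta s_1 .$$
Thus the lower bound is strongly active on $Z$, active with zero multiplier on $E$, and inactive off $E\cup\bar Z$.

### 5.3. Slow convergence

We measure progress by the affine functional
$$\ell(X)=\big(KA(w-\bar w),\xi_0\big).$$

**Lemma 5.3.** *There is $c_1>0$ with the following property. Let $\iota=\min\{\varepsilon,c_1\Theta_*^{-3/2}\}$ and $1\le\Theta\le\Theta_*$. For the data (14) and all sufficiently small $\mu$,*
$$\ell(X)\ge c_1\Theta^{-3/2}\sqrt\mu\qquad\text{for all }X\in\mathcal N_\Theta(\mu).$$

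*Proof.* Let $v=(w-\bar w)/\sqrt\mu$, with associated $\xi$ and $f$. By (6), $v\xi\le\Theta$. Hence $f\in\mathcal F$, and $v,\xi$ are bounded independently of $X$ and $\mu$. All limits below refer to $\mu\to0$ with $\varepsilon,\delta$ fixed, and they are uniform in $X$.

For small $\mu$, we have
$$\tfrac14\le s_b\le2,\qquad\eta_b\le4\Theta\mu,\qquad s_a=\bar s_a+\sqrt\mu\,v,\qquad\eta_a=\bar\eta_a+\sqrt\mu\,\xi+\eta_b. \tag{15}$$
On compact subsets of $\{\bar s_a>0\}$, it follows that $\eta_a=O(\mu)$, hence $\xi\to0$. On compact subsets of $Z$, it follows that $s_a=O(\mu)$, hence $f+\varepsilon^2\xi=v\to0$. By the symmetry of $K$, (12) and bounded convergence,
$$(f,\xi_0)=(f^*,\xi)-(f,\xi_1)=\iint_Ev^*\xi+\varepsilon^{-2}(\vartheta-\mathbf 1_Z,ff^*)+o(1).$$

On $E$, we have $v>0$ and $\xi\ge1/(\Theta v)-4\Theta\sqrt\mu$. Moreover, (2) gives $\|v\|\le C\sqrt\Theta$. Therefore
$$\iint_Ev^*\xi\ge\frac c\Theta\,\frac{|E|^2}{\iint_Ev}-o(1)\ge3c_1\Theta^{-3/2}-o(1).$$
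This defines $c_1$, independently of $\varepsilon$ and $Z$. Since $\ell(X)=\sqrt\mu\,(f,\xi_0)$, the claim follows from (13). □

We arrive at the main result of the paper.

**Theorem 5.4.** *Let $N\ge1$. There are $c,C,\varepsilon_0>0$, depending only on $\Omega,T,\kappa,Q_0$, such that for each $\varepsilon\in(0,\varepsilon_0]$ there is $\varphi\in C^\infty(\bar Q)$ with the following properties. For every $\delta\in(0,1]$, consider (P) with the data (14).*

*(i) The central path satisfies*
$$\liminf_{\mu\downarrow0}\frac{\|w_\mu-\bar w\|_\infty}{\sqrt\mu}\ge c\,\varepsilon^{-\gamma_N}.$$

*(ii) For every $\Theta\ge1$, every $\Theta$-path-following sequence satisfies*
$$\liminf_{k\to\infty}\|w^k-\bar w\|^{1/k}\ge1-C\,\Theta^2\varepsilon^{1+\gamma_N}.$$

*Proof.* We take $\varphi$ from Section 5.2, with $\iota$ as in Lemma 5.3.

(i) Use the notation of the last proof with $\Theta=1$. Lemmas 5.2 and 5.3 show that $|f|\ge c\varepsilon^{-\gamma_N}$ at some point of $\operatorname{supp}\xi_0$. By (13), $|f|\ge c\varepsilon^{-\gamma_N}-\varepsilon$ on a whole cell. Each of the finitely many cells contains a closed ball outside $\bar Z$, and there $v=f+o(1)$.

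(ii) We take $C\ge1$, so that only $\Theta\le\Theta_*$ needs a proof. By (15), the midpoints satisfy $s_b\eta_b\le8\Theta\max\{\mu_k,\mu_{k+1}\}$ for large $k$. Hence $\mu_{k+1/2}\to0$.

Let $k$ be large, let $j$ range over $k,k+\frac12,k+1$, and put $\hat\mu=\max_j\mu_j$. Consider the continuous functions
$$\Phi^j=s_a^j-\varepsilon^2(\eta_a^j-\eta_b^j)=\bar s_a-\varepsilon^2\bar\eta_a+KA(w^j-\bar w).$$
The last term belongs to $\sqrt{\mu_j}\,\mathcal F$. The function $\bar s_a-\varepsilon^2\bar\eta_a$ takes both signs in every cell. Thus $\Phi^{k+1/2}$ has a zero in every cell.

At the midpoint, the smaller of $s_a$ and $\varepsilon^2\eta_a$ is at most $\varepsilon\sqrt{\Theta\hat\mu}$. With (15), this gives
$$\varepsilon^2\eta_a^{k+1/2}\le|\Phi^{k+1/2}|+2\varepsilon\sqrt{\Theta\hat\mu}.$$
Since $-\Phi^j\le\varepsilon^2\eta_a^j\le2\varepsilon^2\eta_a^{k+1/2}$, we obtain
$$\tfrac12|\Phi^{k+1}-\Phi^k|=\Phi^{k+1/2}-\min\{\Phi^k,\Phi^{k+1}\}\le3|\Phi^{k+1/2}|+4\varepsilon\sqrt{\Theta\hat\mu}.$$
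By continuity, this holds everywhere, in particular at the zeros of $\Phi^{k+1/2}$. The oscillation bound in (13) now yields $|\Phi^{k+1}-\Phi^k|\le10\varepsilon\sqrt{\Theta\hat\mu}$ on all cells. Hence
$$|\ell(X^{k+1})-\ell(X^k)|=|(\Phi^{k+1}-\Phi^k,\xi_0)|\le C\varepsilon^{1+\gamma_N}\sqrt{\Theta\hat\mu}.$$

Suppose $\ell(X^{k+1})<\ell(X^k)$. Then $\ell(X^j)\le\ell(X^k)$ for all three $j$, and Lemma 5.3 gives $\sqrt{\hat\mu}\le c_1^{-1}\Theta^{3/2}\ell(X^k)$. Therefore
$$\ell(X^{k+1})\ge\big(1-C\Theta^2\varepsilon^{1+\gamma_N}\big)\,\ell(X^k).$$
This inequality is trivial if $\ell$ does not decrease, so it holds for all large $k$. Finally,
$$0<\ell(X^k)\le\|AK\xi_0\|\,\|w^k-\bar w\|,$$
which proves (ii). □

**Remark 5.5.** Since $\delta$ is arbitrary, the perturbation $\delta\varphi$ can be made to tend to zero in $C^\infty(\bar Q)$ as $\varepsilon\downarrow0$. If $\psi>0$ at $t=0$, a small positive constant control is then a Slater point for the unregularized problems with the data (8) and, for small $\varepsilon$, (14). Smooth bounds and a uniform Slater condition therefore do not improve the worst case.

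**Remark 5.6.** On boxes with $N\le3$, Theorem 5.4 matches Theorems 4.1 and 4.2 up to constants. On other domains with $N=2$ or $N=3$, the gaps are $|\ln\varepsilon|^{1/2}$ and $\varepsilon^{-1/4}$, respectively. For $4\le N\le8$, we do not know whether $c_{path}$ stays bounded. For $N\ge9$, the exponent is determined only up to a constant factor.

The lower bounds concern the limit $\mu\to0$ in function space at fixed $\varepsilon$, and the examples violate strict complementarity. Methods with pointwise nonlinear corrections, such as pointwise damping [14] or control reduction [16], need not satisfy Definition 2.1. We make no claim about them.
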